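\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\takeaway}[2]{\begin{tcolorbox}[colback=gray!10,colframe=gray!50,fonttitle=\bfseries,title=Takeaway Message #1,arc=0pt]#2\end{tcolorbox}}
\newcommand{\At}{\tilde{\mathbf A}}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bT}{\mathbf T}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
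\newcommand{\re}{\operatorname{Re}}

\title{A Sharp Depth Law for Relational Message-Passing:\\ Oversquashing Is Governed by a Biased Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational message passing gives a common description of graph, multi-relational and simplicial networks. Its known depth bound, due to Taha et al., covers only depths $t<2r$ for entities at distance $r$, and contains a count of walks that may itself be exponentially large. We determine the worst-case sensitivity at every depth and every distance, up to a constant factor. After removing the gain of the layers, it is the probability that a lazy biased random walk on the integers is at or beyond $r$ at time $t$. The bias is a parameter $\kappa\in[1,\infty]$ that measures the asymmetry of the influence graph. This extends the Carne--Varopoulos inequality to non-reversible chains with drift and gives the exact speed limit for information. We also remove the factor $2^r$ from the earlier bound and obtain its optimal form. Finally, we show that undirected relations can attain the speed limit, and that lifting a graph to its clique complex can raise sensitivity exponentially.
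\end{abstract}

\section{Introduction}

Message passing is now routinely run on objects richer than graphs, including multi-relational data \citep{schlichtkrull} and simplicial complexes \citep{bodnar}. \citet{taha} brought these architectures into one model on relational structures, whose information flow is recorded by a weighted directed \emph{influence graph}.

Oversquashing \citep{alon} is commonly measured by the Jacobian of an output feature with respect to a distant input \citep{topping}. Extending \citet[Theorem~4.1]{digiovanni23}, \citet[Theorem~3.5]{taha} proved that for entities at distance $r$ and $0\le m<r$,
\begin{equation}\label{eq:old}
\left\|\frac{\partial \mathbf h_\sigma^{(r+m)}}{\partial \mathbf h_\tau^{(0)}}\right\|_1\le C_m\,\omega_{r+m}(\sigma,\tau)\,(2\alpha_{\max}\beta_{\max}M)^r .
\end{equation}
Here $\alpha_{\max},\beta_{\max}$ are Lipschitz constants, $M$ is the largest edge weight, $\omega_{r+m}$ counts walks of length at most $r+m$, and $C_m$ does not depend on $r$. This bound does not say how deep a network must be before oversquashing can end, since it stops at depth $2r$. It also gives decay only when walks are scarce. The usual tools for larger depths rely on a reversible random walk, and influence graphs are generally not reversible.

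In this paper, we find the order of the worst-case sensitivity for all depths, all distances and all degrees of asymmetry.

\textbf{Contributions.}
\begin{itemize}[noitemsep]
\item \textbf{Structural}: We describe influence graphs by an asymmetry parameter $\kappa$. It equals $1$ for ordinary graphs, and it is bounded in terms of the degree for undirected relations and simplicial complexes (Lemma~\ref{lem:kappa}).
\item \textbf{Theoretical}: We prove matching upper and lower bounds on sensitivity, with constants independent of depth, distance, size and $\kappa$, and we give the optimal form of (\ref{eq:old}) (Theorem~\ref{thm:main}). The main tool is a resolvent estimate for non-reversible chains (Proposition~\ref{prop:resolvent}).
\item \textbf{Architectural}: We show that mean aggregation over undirected relations can attain the bound (Proposition~\ref{prop:stars}), and that a clique lift can be exponentially more sensitive than its graph (Proposition~\ref{prop:lift}).
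\end{itemize}

\textbf{Related Work.} For $\kappa=1$ our main upper bound follows from the inequality of \citet{carne} and \citet{varopoulos}, and for $\kappa=\infty$ it is elementary. To our knowledge, it is new for non-reversible chains with $1<\kappa<\infty$. Appendix~\ref{app:related} discusses the closest results and the origins of our tools.

Section~\ref{sec:setup} sets up the model and the asymmetry parameter. Section~\ref{sec:main} states the depth law, Section~\ref{sec:drift} gives the undirected examples, and Section~\ref{sec:discussion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Influence Graphs Have Measurable Asymmetry}\label{sec:setup}

\subsection{Relational Structures and Message Passing}

We use the model of \citet{taha}. A \emph{relational structure} is a finite set $\cS$ of entities with relations $R_i\subseteq\cS^{n_i}$, $i=1,\dots,k$, not all unary. Each relation has a \emph{shift operator} $\mathbf A^{R_i}$, a nonnegative tensor supported on $R_i$. Features evolve by
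\begin{equation}\label{eq:update}
\mathbf h_x^{(\ell+1)}=\boldsymbol\phi^{(\ell)}\big(\mathbf m^{(\ell)}_{x,1},\dots,\mathbf m^{(\ell)}_{x,k}\big),\qquad
\mathbf m^{(\ell)}_{x,i}=\sum_{\boldsymbol\xi\in\cS^{n_i-1}}\mathbf A^{R_i}_{x,\boldsymbol\xi}\,\boldsymbol\psi_i^{(\ell)}\big(\mathbf h_x^{(\ell)},\mathbf h^{(\ell)}_{\xi_1},\dots,\mathbf h^{(\ell)}_{\xi_{n_i-1}}\big).
\end{equation}

\begin{assumption}[Bounded Jacobians]\label{as:jac}
The maps $\boldsymbol\phi^{(\ell)}$ and $\boldsymbol\psi_i^{(\ell)}$ are differentiable. Their Jacobians in each argument have induced $1$-norm at most $\alpha^{(\ell)}$ and $\beta^{(\ell)}$, respectively.
\end{assumption}

\begin{assumption}[Row Normalization]\label{as:row}
For all $i$ and $x$, the sum $\sum_{\boldsymbol\xi}\mathbf A^{R_i}_{x,\boldsymbol\xi}$ is $0$ or $1$.
\end{assumption}

We speak of \emph{mean aggregation} when each row of each shift operator is uniform on the tuples of the relation that start with $x$. Define the \emph{aggregated influence matrix} $\At$, a diagonal matrix $\mathbf D$, and their sum by
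\[
\At_{x,y}=\sum_{i,\boldsymbol\xi}\mathbf A^{R_i}_{x,\boldsymbol\xi}\,\big|\{j:\xi_j=y\}\big|,\qquad
\mathbf D_{x,x}=\sum_{i,\boldsymbol\xi}\mathbf A^{R_i}_{x,\boldsymbol\xi},\qquad \bW=\mathbf D+\At .
\]
Put $b=\sum_i(n_i-1)$. Under Assumption~\ref{as:row}, $\mathbf D\le k\bI$ and every row of $\At$ sums to at most $b$.

The influence graph has an edge $y\to x$ whenever $\At_{x,y}>0$. The \emph{distance} from $\tau$ to $\sigma$ is the least $r$ with $(\At^r)_{\sigma,\tau}>0$. We write $\omega_t(\sigma,\tau)$ for the number of directed walks from $\tau$ to $\sigma$ of length at most $t$, and $M=\max_{x,y}\At_{x,y}$.

A simplicial complex is a relational structure on its nonempty simplices. Write $x\prec y$ if $x$ is a face of $y$ of codimension one. The five relations are the unary identity; boundary, $(x,y)$ with $y\prec x$; co-boundary, $(x,y)$ with $x\prec y$; lower adjacency, $(x,y,z)$ with $x\ne y$ and $z\prec x,y$; and upper adjacency, $(x,y,z)$ with $x\ne y$ and $x,y\prec z$.

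\subsection{The Asymmetry Parameter}\label{sec:kappa}

\begin{definition}[Balanced Matrix]
Let $1\le\kappa<\infty$ and $\mu\colon\cS\to(0,\infty)$. A nonnegative matrix $\bX$ is \emph{$(\kappa,\mu)$-balanced} if
\[
\mu_x\bX_{x,y}\le\kappa\,\mu_y\bX_{y,x}\qquad\text{for all }x,y\in\cS.
\]
By convention, every nonnegative matrix is $(\infty,\mathbf 1)$-balanced. Given entities $\sigma,\tau$, we put $\chi=\max\{1,\sqrt{\mu_\tau/\mu_\sigma}\}$.
\end{definition}

Because of the convention, no structure is excluded. The case $\kappa=1$ is reversibility.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $\kappa<\infty$. A nonnegative matrix $\bX$ is $(\kappa,\mu)$-balanced for some $\mu$ if and only if its support is symmetric and $\prod_j\bX_{x_{j-1},x_j}\le\kappa^n\prod_j\bX_{x_j,x_{j-1}}$ on every cycle $x_0,\dots,x_n=x_0$.
\item Assume mean aggregation, with at most $\Delta$ tuples per entity in each relation. Then $\At$ is $(1,\deg)$-balanced for an undirected graph without isolated vertices, $(\Delta,\mathbf 1)$-balanced for any number of undirected binary relations, and $(2\Delta,\mathbf 1)$-balanced for a simplicial complex.
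\end{enumerate}
\end{lemma}

Part (a) is the standard duality between potentials and cycles. It shows that the least $\log\kappa$ is a maximum cycle mean, which is computable in polynomial time \citep{karp}.

\takeaway{1 (Structural)}{The parameter $\kappa$ places every influence graph on a scale from undirected graphs ($\kappa=1$) to arbitrary directed ones ($\kappa=\infty$). Simplicial complexes of bounded degree have bounded $\kappa$.}

\section{Oversquashing at Every Depth}\label{sec:main}

Write $J_t(\sigma,\tau)=\|\partial\mathbf h_\sigma^{(t)}/\partial\mathbf h_\tau^{(0)}\|_1$ and $\Lambda_t=\prod_{\ell<t}\alpha^{(\ell)}\beta^{(\ell)}$. Set
\[
p=\frac{\kappa}{\kappa+1},\qquad q=1-p,\qquad v=p-q,\qquad \eta=\frac{b}{k+b},\qquad v_*=\eta v,
\]
with $p=1$ when $\kappa=\infty$.

\begin{definition}[Comparison Walk]
Let $Z_t$ be the sum of $t$ independent steps that equal $+1,0,-1$ with probabilities $\eta p$, $1-\eta$, $\eta q$. Its mean is $v_*t$.
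\end{definition}

\subsection{Sensitivity Analysis}\label{sec:sens}

We start from \citet[Lemma~3.2]{taha}, keeping the exact diagonal term so that equality is possible.

\begin{lemma}\label{lem:sens}
Under Assumption~\ref{as:jac}, $J_t(\sigma,\tau)\le\Lambda_t(\bW^t)_{\sigma,\tau}$. Equality holds for the \emph{linear model}, in which features are scalars and $\boldsymbol\phi^{(\ell)}$ and $\boldsymbol\psi_i^{(\ell)}$ are $\alpha^{(\ell)}$ and $\beta^{(\ell)}$ times the sum of their arguments.
\end{lemma}

The problem is therefore to bound one entry of a high power of a non-normal matrix, without any dependence on its size.

\subsection{The Impact of Asymmetry}\label{sec:asym}

In this subsection, $\bP$ is a $(\kappa,\mu)$-balanced stochastic matrix and $\kappa<\infty$. Its eigenvalues lie in the ellipse with semi-axes $1$ and $v$, as conjectured by \citet{uhl} and proved by \citet{kolchinsky}. Eigenvalues alone do not control the powers of a non-normal matrix, and the usual numerical range can leave this ellipse \citep{xu}. We get around this by choosing a different norm for each tangent line of the ellipse. For $\nu\ge2$ and $f,g\in\mathbb C^{\cS}$, let
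\[
\|f\|_\nu^\nu=\sum_x\mu_x|f_x|^\nu,\qquad [g,f]_\nu=\sum_x\mu_x\,g_x\overline{f_x}\,|f_x|^{\nu-2}.
\]

\begin{lemma}[One Norm per Direction]\label{lem:half}
Let $\zeta=\zeta_1+i\zeta_2$ with $|\zeta|=1$ and $\zeta_2\ne0$. Put $L=(\zeta_1^2+v^2\zeta_2^2)^{1/2}$ and $\nu=2/(1-L^2)$. Then
\[
\re\big(\bar\zeta\,[\bP f,f]_\nu\big)\le L\,\|f\|_\nu^\nu\qquad\text{for all }f\in\mathbb C^\cS.
\]
\end{lemma}

A single matrix entry can be estimated in any of these norms. The maximum principle then combines the estimates. Let
\[
\lambda(z)=pz+q/z,\qquad\Gamma(z)=z\lambda'(z)=pz-q/z .
\]

\begin{proposition}[Resolvent Decay]\label{prop:resolvent}
Let $r\ge1$ and suppose $(\bP^n)_{\sigma,\tau}=0$ for $0\le n<r$. For $|z|=e^\theta>1$, the matrix $\lambda(z)\bI-\bP$ is invertible, and $g(z)=\Gamma(z)\big((\lambda(z)\bI-\bP)^{-1}\big)_{\sigma,\tau}$ satisfies
\[
|g(z)|\le8\chi\coth(\theta)\,e^{-\theta r}.
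\]
\end{proposition}

Both results are proved in Appendix~\ref{app:asym}.

\subsection{The Impact of Depth}\label{sec:depth}

We can now state our main result, which is proved in Appendix~\ref{app:depth}.

\begin{theorem}[Sharp Depth Law]\label{thm:main}
Fix the arities $n_1,\dots,n_k$. There are constants $c,C>0$, depending only on $\eta$, such that the following hold for all $\kappa\in[1,\infty]$, $r\ge1$ and $t=r+m\ge r$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Upper bound.} For every model satisfying Assumptions~\ref{as:jac} and~\ref{as:row} whose matrix $\At$ is $(\kappa,\mu)$-balanced, and every pair at distance $r$,
\[
J_t(\sigma,\tau)\le C\,\chi\,\Lambda_t(k+b)^t\,\Pr[Z_t\ge r].
\]
\item \emph{Lower bound.} There is such a model, and a pair at distance $r$ with $\mu_\sigma=\mu_\tau$, for which
\[
J_t(\sigma,\tau)\ge c\,\Lambda_t(k+b)^t\,\Pr[Z_t\ge r].
\]
\item \emph{Walk-count form.} For every model satisfying the two assumptions and every pair at distance $r$, we have $J_t(\sigma,\tau)\le\Lambda_t\,\omega_t(\sigma,\tau)\max_{0\le j\le m}\binom tjk^jM^{t-j}$. In particular, for $m\le r$,
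\begin{equation}\label{eq:walk}
J_t(\sigma,\tau)\le\Lambda_t\,\omega_t(\sigma,\tau)\binom{r+m}{m}\max\{k,M\}^mM^r.
\end{equation}
Equality is attained in (\ref{eq:walk}) for every $m\le r$ and $0<M\le\min\{k,b\}$.
\end{enumerate}
\end{theorem}

For binary relations $\eta=1/2$, so $c$ and $C$ are absolute constants. Part (iii) is elementary. It implies (\ref{eq:old}), because $\binom{r+m}{m}\le2^{r+m}$ and $M\le b$, and for fixed $m$ it replaces $2^r$ by a polynomial. The substance of the theorem is in parts (i) and (ii), which involve neither $\omega_t$ nor $M$.

Let $S(t,r)$ be the supremum of $J_t(\sigma,\tau)$ over the models and pairs in (i) with $\mu_\tau\le\mu_\sigma$, for given constants $\alpha^{(\ell)}=\alpha>0$ and $\beta^{(\ell)}=\beta>0$.

\begin{corollary}[Thresholds]\label{cor:thresholds}
\begin{enumerate}[label=(\alph*)]
\item For fixed $m$, $S(r+m,r)=\Theta\big(r^m(\alpha\beta bp)^r\big)$. Thus the worst-case sensitivity decays exponentially in $r$ if and only if $\alpha\beta b<1+1/\kappa$.
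\item Let $\alpha\beta(k+b)=1$. There is $c'>0$, depending only on $\eta$, such that for $t\ge r$,
\[
S(t,r)\le Ce^{-(r-v_*t)^2/(2t)}\ \text{ if }r\ge v_*t,\qquad S(t,r)\ge c'\ \text{ if }r\le v_*t+\sqrt t.
\]
For fixed $0<\varepsilon\le c'$, the least depth with $S(t,r)\ge\varepsilon$ is $\Theta(\min\{r/v_*,r^2\})$, uniformly in $\kappa$. For fixed $\kappa>1$, it is $(1+o(1))\,r/v_*$ as $r\to\infty$.
\end{enumerate}
\end{corollary}

\takeaway{2 (Theoretical)}{Worst-case sensitivity has the order of a one-dimensional tail probability. Without amplification, information travels between entities of comparable weight at speed at most $\frac{b}{k+b}\cdot\frac{\kappa-1}{\kappa+1}$, and this limit is exact.}

\section{Undirected Structures Can Carry a Drift}\label{sec:drift}

The extremal example in Theorem~\ref{thm:main} uses hand-picked weights. We now show that drift also arises from plain mean aggregation, because each relation is normalized separately. The proofs are in Appendix~\ref{app:drift}.

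\begin{proposition}[Undirected Relations]\label{prop:stars}
Let $k\ge2$, $\kappa=k-1$ and $1\le r\le t$. There are $k$ undirected binary relations with mean aggregation, with $\At$ being $(\kappa,\mathbf 1)$-balanced, and a pair at distance at least $r$, for which the linear model has
\[
J_t(\sigma,\tau)\ge k^{-1}\Lambda_t(2k)^t\Pr[Z_t=r].
\]
If $r\ge(v_*+\delta)t$ and $t\ge\delta^{-2}$ for some $\delta>0$, this is within a factor $O(k/\delta)$ of Theorem~\ref{thm:main}(i).
\end{proposition}

\citet{taha} ask for tools that compare a graph directly with its lift. To make the comparison fair, call a model \emph{nonexpansive} if in every layer $\alpha^{(\ell)}\beta^{(\ell)}$ times the largest row sum of $\bW$ is at most $1$.

\begin{proposition}[Clique Lifts]\label{prop:lift}
There are absolute constants $c_0,C_0>0$ such that, for all large $t$, some graph of maximum degree $5$ has vertices $\sigma,\tau$ with the following properties under mean aggregation.
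\begin{enumerate}[label=(\alph*),noitemsep]
\item Their distance is at least $c_0t$, both in the graph and in the influence graph of its clique complex.
\item Every nonexpansive model on the graph has $J_s(\sigma,\tau)\le C_0e^{-c_0^2t^2/(2s)}$ at every depth $s\ge1$.
\item A nonexpansive linear model on the clique complex has $J_t(\sigma,\tau)\ge c_0/t$.
\end{enumerate}
\end{proposition}

At equal depth $t$ the gap is exponential. The graph model needs depth $\Omega(t^2/\log t)$ to close it.

\takeaway{3 (Architectural)}{Averaging separately over several undirected relations can create a drift. A lift can therefore relieve oversquashing between two vertices that remain far apart.}

\section{Discussion and Conclusions}\label{sec:discussion}

We have replaced the depth bound (\ref{eq:old}) by a law that holds at all depths and is tight up to a constant factor. The depth needed to escape oversquashing moves from quadratic to linear in the distance as the influence graph becomes asymmetric.

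The result has limits. It is a worst-case statement over relational structures, so a given structure or trained network may be much less sensitive. We do not determine the best speed among simplicial complexes of a given degree, and the constant in Proposition~\ref{prop:lift} is small. Tightness is proved for $\chi=1$, and we do not claim that the dependence on $\chi$ is optimal.

A natural next step is to replace the maximum over cycles in $\kappa$ by a suitable average. Another is to test whether rewiring schemes benefit from creating drift deliberately.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Oversquashing and Depth} The direct predecessors of Theorem~\ref{thm:main} are the depth bounds of \citet{digiovanni23} and \citet{taha}. Larger depths have been studied through effective resistance \citep{black}, commute time \citep{digiovanni24} and, recently, sheaf effective resistance \citep{ribeiro}. These analyses rest on symmetric operators. See \citet{attali} for a recent survey.

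\paragraph{Long-Range Estimates for Markov Chains} For a chain reversible with respect to $\pi$, the Carne--Varopoulos inequality bounds a $t$-step transition probability over distance $r$ by $\sqrt{\pi_\tau/\pi_\sigma}$ times the probability that a simple random walk is at least $r$ from the origin at time $t$. \citet{mathieu} extends the Gaussian form of this bound to centered non-reversible chains. A Gaussian bound cannot hold in our class, where the speed can be positive.

The closest comparison with a biased walk is due to \citet{virag}. He bounds hitting times of \emph{reversible} chains, and the bias comes from the growth of $\pi$. A reversible chain with $\pi_\tau/\pi_\sigma\le\kappa^r$ is $(\kappa,\mu)$-balanced with $\mu_x=\pi_x\kappa^{-\operatorname{dist}(\sigma,x)}$ and $\chi=1$. In that special case, the exponential rate in our theorem is essentially his. Drift created by mixing driftless dynamics, as in Section~\ref{sec:drift}, is akin to Parrondo's paradox \citep{harmer}.

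\paragraph{Spectra and Resolvents} In stochastic thermodynamics, the least $\log\kappa$ is the maximal cycle affinity per edge. Applied to an eigenvector, Lemma~\ref{lem:half} recovers the eigenvalue inclusion of \citet{uhl} and \citet{kolchinsky}, which we do not claim as new. We need the inequality for all vectors. Reducing an $L^p$ numerical range estimate to a two-point inequality is a known method for symmetric semigroups \citep{liskevich,haase}. We adapt it to asymmetric chains. Exponential decay of inverses of sparse matrices goes back at least to \citet{demko}, and the tilting argument in Lemma~\ref{lem:tail} follows \citet{bahadur}.

\section{Additional Remarks}

\begin{remark}[Explicit Constants]
For $\kappa<\infty$, Proposition~\ref{prop:resolvent} and (\ref{eq:contour})--(\ref{eq:Ibound}) below give, for every $\theta>0$,
\[
J_t(\sigma,\tau)\le8\chi\coth(\theta)\,\Lambda_t\,e^{-\theta r}\big(k+bpe^\theta+bqe^{-\theta}\big)^t.
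\]
\end{remark}

\begin{remark}[Other Normalizations]
Suppose that, in place of Assumption~\ref{as:row}, we have $\mathbf D\le k'\bI$ and $\At h\le b'h$ for some $k',b'>0$ and a positive vector $h$. The matrix with entries $\At_{x,y}h_y/(b'h_x)$ is substochastic and $(\kappa,\mu h^2)$-balanced. The proof of Theorem~\ref{thm:main}(i) then applies with $k',b',\mu h^2$ in place of $k,b,\mu$ and an extra factor $h_\sigma/h_\tau$. This covers sum aggregation.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Sections~\ref{sec:kappa} and~\ref{sec:sens}}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) Balance forces a symmetric support, and multiplying the balance inequalities around a cycle gives the cycle condition. Conversely, give each pair $(x,y)$ in the support the length $l_{xy}=\log(\kappa\bX_{y,x}/\bX_{x,y})$. No cycle has negative length. Let $\log\mu_x$ be the least length of a walk starting at $x$, the empty walk included. Then $\log\mu_x\le l_{xy}+\log\mu_y$, which is the balance inequality.

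(b) For a graph, $\deg(x)\At_{x,y}$ is symmetric. An undirected binary relation contributes either $0$ to both $\At_{x,y}$ and $\At_{y,x}$, or a number in $[1/\Delta,1]$ to each. In a complex, the same is true of lower and upper adjacency when $x,y$ have equal dimension. If $x\prec y$, then $\At_{x,y}$ receives a number in $[1/\Delta,1]$ from the co-boundary and at most $1$ from upper adjacency. Likewise $\At_{y,x}\in[1/\Delta,2]$, from the boundary and lower adjacency. All other entries vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
The chain rule applied to (\ref{eq:update}) gives
\[
J_{\ell+1}(x,\tau)\le\alpha^{(\ell)}\beta^{(\ell)}\sum_{i,\boldsymbol\xi}\mathbf A^{R_i}_{x,\boldsymbol\xi}\Big(J_\ell(x,\tau)+\sum_jJ_\ell(\xi_j,\tau)\Big)=\alpha^{(\ell)}\beta^{(\ell)}\sum_y\bW_{x,y}J_\ell(y,\tau),
\]
with equality for the linear model. Iterate from $J_0(x,\tau)=\bI_{x,\tau}$.
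\end{proof}

\subsection{Proofs for Section~\ref{sec:asym}}\label{app:asym}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
By continuity we may assume that $f$ has no zero entry. Put $G_{xy}=\mu_x|f_x|^\nu\bP_{x,y}$. Then
\[
[\bP f,f]_\nu=\sum_{x,y}G_{xy}\frac{f_y}{f_x},\qquad\|f\|_\nu^\nu=\sum_{x,y}G_{xy}.
\]
We compare the sums one unordered pair at a time. For diagonal terms it is enough that $\zeta_1\le L$.

Let $x\ne y$ with $G_{xy}>0$, so that $G_{yx}>0$ too. Write
\[
G_{xy}=\gamma e^{a},\qquad G_{yx}=\gamma e^{-a},\qquad\frac{f_y}{f_x}=e^{\rho+i\varphi},\qquad\frac{\mu_x\bP_{x,y}}{\mu_y\bP_{y,x}}=e^{2a_0}.
\]
Balance gives $|a_0|\le a_*:=\frac12\log\kappa$. The definition of $G$ gives $2a=2a_0-\nu\rho$. Since $2/\nu=1-L^2$,
\begin{equation}\label{eq:convex}
u:=a+\rho=(1-L^2)a_0+L^2a .
\end{equation}
The pair contributes $2\gamma\cosh(u+i\varphi)$ to the first sum and $2\gamma\cosh a$ to the second. By Cauchy--Schwarz,
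\[
\re\big(\bar\zeta\cosh(u+i\varphi)\big)=\zeta_1\cosh u\cos\varphi+\zeta_2\sinh u\sin\varphi\le\sqrt{\zeta_1^2+\sinh^2u}.
\]
As $v=\tanh a_*$, we have $L^2\cosh^2a_*=\zeta_1^2+\sinh^2a_*$, that is, $\zeta_1^2+(1-L^2)\sinh^2a_*=L^2$. The function $\sinh^2$ is convex, so (\ref{eq:convex}) yields
\[
\zeta_1^2+\sinh^2u\le\zeta_1^2+(1-L^2)\sinh^2a_*+L^2\sinh^2a=L^2\cosh^2a .
\]
This is the required inequality for the pair.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resolvent}]
Note that $\sigma\ne\tau$, and that $\Gamma(z)\ne0$ for $|z|>1$. Let $\Pi$ be the coordinate projection onto $\{\sigma,\tau\}$. For $s\ge0$, define
\[
\bT_s(z)=\frac{\lambda(z)\bI-\bP}{\Gamma(z)}+s\Pi .
\]
The damping term $s\Pi$ will keep the relevant entry of the inverse bounded as $|z|\downarrow1$.

\textbf{Step 1: coercivity.} Let $z=e^{\theta+i\varphi}$ be non-real, with $\theta>0$. Put $X=pe^\theta+qe^{-\theta}$ and $Y=pe^\theta-qe^{-\theta}>0$. Then
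\[
\lambda=X\cos\varphi+iY\sin\varphi,\qquad\Gamma=Y\cos\varphi+iX\sin\varphi,\qquad\re(\bar\Gamma\lambda)=XY.
\]
Expanding and using $p+q=1$ shows that
\[
X^2-1=Y^2-v^2=(1-e^{-2\theta})(p^2e^{2\theta}-q^2)=(XY+v)\tanh\theta .
\]
Take $\zeta=\Gamma/|\Gamma|$, which is non-real, and let $L,\nu$ be as in Lemma~\ref{lem:half}. Then $|\Gamma|^2L^2=Y^2\cos^2\varphi+v^2X^2\sin^2\varphi$, and hence $X^2Y^2-|\Gamma|^2L^2=(X^2-1)|\Gamma|^2>0$. It follows that
\[
\frac{\re(\bar\zeta\lambda)-L}{|\Gamma|}=\frac{XY-|\Gamma|L}{|\Gamma|^2}=\frac{X^2-1}{XY+|\Gamma|L}\ge\frac{\tanh\theta}2 .
\]
Since $1/\Gamma=\bar\zeta/|\Gamma|$, Lemma~\ref{lem:half} gives
\begin{equation}\label{eq:coercive}
\re[\bT_sf,f]_\nu\ge\tfrac12\tanh(\theta)\,\|f\|_\nu^\nu+s\|\Pi f\|_\nu^\nu .
\end{equation}
By H\"older's inequality, $\bT_s$ is invertible and $\|\bT_s^{-1}\|_{\nu\to\nu}\le2\coth\theta$.

For real $z$ with $|z|>1$, we have $|\lambda|>1$, and $\lambda$ and $\Gamma$ have the same sign. So $\bT_s$ is strictly diagonally dominant, and again invertible.

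\textbf{Step 2: the maximum principle.} Fix $s>0$. The function $N_s(z)=(\bT_s(z)^{-1})_{\sigma,\tau}$ is holomorphic on $|z|>1$. For non-real $z$, apply (\ref{eq:coercive}) to the column $f=\bT_s^{-1}e_\tau$:
\[
s\big(\mu_\sigma|f_\sigma|^\nu+\mu_\tau|f_\tau|^\nu\big)\le\mu_\tau|f_\tau|^{\nu-1}.
\]
This gives first $|f_\tau|\le1/s$, and then $|f_\sigma|\le(\mu_\tau/\mu_\sigma)^{1/\nu}/s\le\chi/s$, because $\nu\ge2$. The last bound does not involve $\nu$. By continuity, $|N_s|\le\chi/s$ on all of $|z|>1$.

Next write $\bT_s=\mathbf E-\bP/\Gamma$, where $\mathbf E=(\lambda/\Gamma)\bI+s\Pi$ is diagonal and tends to $\bI+s\Pi$ as $z\to\infty$. For large $|z|$,
\[
\bT_s^{-1}=\sum_{n\ge0}\Gamma^{-n}(\mathbf E^{-1}\bP)^n\mathbf E^{-1}.
\]
The terms with $n<r$ vanish at $(\sigma,\tau)$, so $z^rN_s(z)$ is bounded near infinity. Apply the maximum principle to it on $|z|\ge R$ and let $R\downarrow1$. We obtain
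\begin{equation}\label{eq:schwarz}
|N_s(z)|\le\chi s^{-1}|z|^{-r}\qquad(|z|>1,\ s>0).
\end{equation}

\textbf{Step 3: removing the damping.} Fix a non-real $z$, and let $\bG_s$ be the $2\times2$ block of $\bT_s^{-1}$ on $\{\sigma,\tau\}$. The identity $\bT_0^{-1}-\bT_s^{-1}=s\bT_0^{-1}\Pi\bT_s^{-1}$ gives $\bI-s\bG_s=(\bI+s\bG_0)^{-1}$. Comparing off-diagonal entries,
\[
g(z)=(\bG_0)_{\sigma,\tau}=\det(\bI+s\bG_0)\,N_s(z).
\]
By Step 1, $\bG_0$ has operator norm at most $2\coth\theta$, which also bounds its two eigenvalues. For $s=\frac12\tanh\theta$, the determinant therefore has modulus at most $4$, and (\ref{eq:schwarz}) gives the claim. Real $z$ follow by continuity.
\end{proof}

\subsection{Proofs for Section~\ref{sec:depth}}\label{app:depth}

In this subsection, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\eta\in(0,1)$. Let $F(z)=1-\eta+\eta\lambda(z)=\mathbb E z^{Z_1}$. For $h$ holomorphic on $|z|>1$, put
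\[
\cI[h]=\frac1{2\pi}\int_{-\pi}^{\pi}F(z)^th(z)\,d\varphi,\qquad z=e^{\theta+i\varphi}.
\]
By Cauchy's theorem this does not depend on $\theta>0$. If $h=\sum_nc_nz^{-n}$, then $\cI[h]=\sum_nc_n\Pr[Z_t=n]$.

Let $\bP$ and $g$ be as in Proposition~\ref{prop:resolvent}, and let $\bQ=(1-\eta)\bI+\eta\bP$. For large $\theta$, the curve $\lambda(z)$ winds once around the closed unit disk, and $d\lambda=i\Gamma\,d\varphi$. Cauchy's formula for the matrix polynomial $\bQ^t$ thus reads
\begin{equation}\label{eq:contour}
(\bQ^t)_{\sigma,\tau}=\cI[g].
\end{equation}

Let $\Pr_\theta$ be the law of the tilted walk, whose step probabilities are
\[
(w_+,w_0,w_-)=(\eta pe^\theta,\ 1-\eta,\ \eta qe^{-\theta})/F(e^\theta),
\]
and put $N=tw_0(1-w_0)$. We have
\[
|F(z)/F(e^\theta)|^2=1-2w_0(1-w_0)(1-\cos\varphi)-2w_+w_-(1-\cos2\varphi).
\]
Hence, for $|\varphi|\le\pi$,
\begin{equation}\label{eq:Ibound}
\left|\frac{F(z)}{F(e^\theta)}\right|^t\le e^{-2N\varphi^2/\pi^2},\qquad\text{and so}\qquad|\cI[h]|\le F(e^\theta)^t\min\{1,N^{-1/2}\}\max_{|z|=e^\theta}|h(z)|.
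\end{equation}

\begin{lemma}[Tail of the Comparison Walk]\label{lem:tail}
Let $r_0=\min\{t,\lceil v_*t+\sqrt t\rceil\}$. Then $\Pr[Z_t\ge r_0]\gtrsim1$. Now let $r_0\le r<t$ and $m=t-r$. Choose $\theta>0$ with $w_+-w_-=r/t$, and set
\[
\vartheta=1-e^{-\theta},\qquad U=\frac{e^{-\theta r}F(e^\theta)^t}{\vartheta\sqrt m}.
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $\theta\ge r/t-v_*$ and $\theta r\ge1$.
\item If $|h|\le Ke^{-\theta r}/\vartheta$ on $|z|=e^\theta$, then $|\cI[h]|\lesssim KU$.
\item There is a positive integer $j_0\gtrsim1/\vartheta$ such that $\Pr[Z_t=r+j]\gtrsim\vartheta U$ for $0\le j<j_0$.
\item We have $\Pr[Z_t\ge r]\asymp U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The steps are bounded and have variance at least $\eta(1-\eta)$, and $r_0\le v_*t+2\sqrt t$. The first claim follows from the Berry--Esseen theorem for large $t$, and from $\Pr[Z_t=t]\ge(\eta/2)^t$ for bounded $t$.

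(a) The tilted mean $w_+-w_-$ increases from $v_*$ to $1$ as $\theta$ goes from $0$ to $\infty$. Its derivative is the tilted variance, which is at most $1$. So $\theta$ exists and $\theta\ge r/t-v_*\ge t^{-1/2}$. Also $r\ge\sqrt t$.

(b) Since $1\le F(e^\theta)\le e^\theta$, we have
\[
(1-\eta)e^{-\theta}\le w_0\le1-\eta,\qquad w_+\ge\eta/2,\qquad w_-\lesssim w_0 .
\]
Now $m=t(w_0+2w_-)$, and the tilted variance of $Z_t$ is $V=N+4tw_+w_-$. Therefore $m\asymp N\asymp V\asymp tw_0$, and (b) follows from (\ref{eq:Ibound}).

(c) First, $\vartheta\sqrt m\gtrsim1$. This is clear for $\theta\ge1$. For $\theta\le1$, we have $m\asymp t$ and $\vartheta\asymp\theta\ge t^{-1/2}$. Next,
\[
\Pr[Z_t=r+j]=e^{-\theta j}\,\vartheta U\,\sqrt m\,{\Pr}_\theta[Z_t=r+j].
\]
Let $\Psi$ be the characteristic function of $(Z_t-r)/\sqrt V$ under $\Pr_\theta$. By Fourier inversion,
\[
\sqrt V\,{\Pr}_\theta[Z_t=r+j]=\frac1{2\pi}\int_{|u|\le\pi\sqrt V}e^{-iuj/\sqrt V}\Psi(u)\,du .
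\]
On this range $|\Psi(u)|\le e^{-2Nu^2/(\pi^2V)}$, and $N/V\gtrsim1$. Along any sequence of parameters $(\kappa,t,r)$ with $m\to\infty$, Lindeberg's theorem gives $\Psi(u)\to e^{-u^2/2}$, since the steps are bounded and $V\to\infty$. By dominated convergence,
\[
\sup_j\big|\sqrt{2\pi V}\,{\Pr}_\theta[Z_t=r+j]-e^{-j^2/(2V)}\big|\to0\qquad(m\to\infty),
\]
uniformly in the other parameters. As $1/\theta\le1/\vartheta\lesssim\sqrt V$, there is $m_0=m_0(\eta)$ such that (c) holds for $m\ge m_0$ with $j_0=\lceil1/\theta\rceil$.

For $m<m_0$ we have $\vartheta\gtrsim1$, and we take $j_0=1$. Using $t(1-w_+)\le m$ and $w_+\ge\eta/2$,
\[
{\Pr}_\theta[Z_t=r]\ge\binom tmw_0^mw_+^r\ge\Big(\frac{tw_0}m\Big)^m e^{-t(1-w_+)/w_+}\gtrsim1 .
\]

(d) Summing (c) gives the lower bound. For the upper bound, apply (b) to $h=z^{-r}/(1-z^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Increase the diagonal of $\At/b$ to obtain a stochastic matrix $\bP$. This changes neither balance nor the distance from $\tau$ to $\sigma$. Entrywise, $\bW\le k\bI+b\bP=(k+b)\bQ$. By Lemma~\ref{lem:sens}, it suffices to prove
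\begin{equation}\label{eq:bcv}
(\bQ^t)_{\sigma,\tau}\lesssim\chi\Pr[Z_t\ge r].
\end{equation}
For $\kappa=\infty$,
\begin{equation}\label{eq:infty}
(\bQ^t)_{\sigma,\tau}=\sum_{n\ge r}\binom tn\eta^n(1-\eta)^{t-n}(\bP^n)_{\sigma,\tau}\le\Pr[Z_t\ge r].
\end{equation}
Let $\kappa<\infty$. If $r\le r_0$, then (\ref{eq:bcv}) holds because its left side is at most $1$. If $r_0\le r<t$, combine (\ref{eq:contour}), Proposition~\ref{prop:resolvent}, the bound $\coth\theta\le2/\vartheta$, and Lemma~\ref{lem:tail}(b,d). If $r=t$, then Proposition~\ref{prop:resolvent} and (\ref{eq:Ibound}) give $(\bQ^t)_{\sigma,\tau}\le8\chi\coth(\theta)(e^{-\theta}F(e^\theta))^t$ for every $\theta>0$. As $\theta\to\infty$, this tends to $8\chi(\eta p)^t=8\chi\Pr[Z_t\ge t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\textbf{Step 1: realizing a stochastic matrix.} Given a stochastic matrix $\bP$, put $\mathbf A^{R_i}_{x,y,\dots,y}=\bP_{x,y}$ when $n_i\ge2$, with all other entries zero, and $\mathbf A^{R_i}_x=1$ when $n_i=1$. Let $R_i$ be the support. Then Assumption~\ref{as:row} holds, $\At=b\bP$ and $\mathbf D=k\bI$. The linear model has $J_t(\sigma,\tau)=\Lambda_t(k+b)^t(\bQ^t)_{\sigma,\tau}$. It remains to find a suitable $\bP$ with $(\bQ^t)_{\sigma,\tau}\gtrsim\Pr[Z_t\ge r]$.

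For $\kappa=\infty$, take the chain on $\{0,\dots,r\}$ that always steps to the right and is absorbed at $r$. With $\sigma=0$ and $\tau=r$, equality holds in (\ref{eq:infty}).

For $\kappa<\infty$ and $0<\epsilon\le1$, take the same states and the same $\sigma,\tau$. Let $\mu_0=\mu_r=1/\epsilon$ and $\mu_j=1$ otherwise. Put
\[
\bP_{j,j+1}=p/\mu_j,\qquad\bP_{j+1,j}=q/\mu_{j+1}\qquad(0\le j<r),
\]
and place the remaining mass of rows $0$ and $r$ on the diagonal. This matrix is $(\kappa,\mu)$-balanced. If $r=t$, the choice $\epsilon=1$ gives $(\bQ^t)_{0,r}=(\eta p)^t$, as required.

\textbf{Step 2: the range $r_0\le r<t$.} Let $y=q/(pz)$, so that $\Gamma=p(z-y)$ and $\lambda-1=p(z-1)(1-y)$. Consider
\[
f_j=(1-y)(z-1+\epsilon)\,z^j-(z-1)(1-y-\epsilon)\,y^j .
\]
Both $z$ and $y$ solve $px^2-\lambda x+q=0$, so $((\lambda\bI-\bP)f)_j=0$ for $0<j<r$. We have $f_0=\epsilon(z-y)$ and $f_1-f_0=(z-1)(1-y)(z-y)$. So the entry at $0$, which is $(\lambda-1)f_0-\epsilon p(f_1-f_0)$, vanishes too. The entry at $r$ is
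\[
(\lambda-1)f_r+\epsilon q(f_r-f_{r-1})=p(z-1)^2(1-y)^2z^r\,\Xi,
\]
where, with $\varrho=(y/z)^r$,
\[
\Xi=\Big(1+\frac\epsilon{z-1}\Big)\Big(1+\frac{\epsilon y}{1-y}\Big)-\varrho\Big(1-\frac\epsilon{1-y}\Big)\Big(1-\frac{\epsilon z}{z-1}\Big).
\]
Thus $f$ is a multiple of column $r$ of the resolvent, and
\[
g(z)=\frac{\epsilon z^{-r}H^2}{\Xi},\qquad H=\frac{z-y}{(z-1)(1-y)}=\frac1{1-z^{-1}}+\frac y{1-y}.
\]

We compare $g$ with $\epsilon g_1$, where $g_1=z^{-r}H^2/(1-\varrho)$. As a power series in $1/z$, the function $g_1$ has nonnegative coefficients, and the coefficient of $z^{-r-j}$ is at least $j+1$. Take $\theta,\vartheta,U$ from Lemma~\ref{lem:tail}. Part (c) of that lemma gives
\[
\cI[g_1]\gtrsim j_0^2\,\vartheta U\gtrsim U/\vartheta .
\]
Set $\epsilon=\delta\vartheta$ with $0<\delta\le1/10$. On $|z|=e^\theta$ we have $|y|\le e^{-\theta}$, $|\varrho|\le e^{-2\theta r}\le e^{-2}$ and $|H|\le2/\vartheta$. Each of the four fractions in $\Xi$ has modulus at most $\delta$. Hence $|\Xi-(1-\varrho)|\le3\delta$ and $|\Xi|\ge1/2$, so
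\[
|g-\epsilon g_1|\lesssim\delta^2e^{-\theta r}/\vartheta .
\]
By (\ref{eq:contour}) and Lemma~\ref{lem:tail}(b), $(\bQ^t)_{0,r}\ge(c_1\delta-C_1\delta^2)U$, with $c_1,C_1>0$ depending only on $\eta$. A small enough $\delta=\delta(\eta)$ gives $(\bQ^t)_{0,r}\gtrsim U\asymp\Pr[Z_t\ge r]$.

\textbf{Step 3: the range $r<r_0$.} Take the matrix $\bP$ already built for distance $r_0$. It has $(\bQ^t)_{0,r_0}\gtrsim\Pr[Z_t\ge r_0]\gtrsim1$. Let $j=r_0-r+1$, and let $\bP'$ be the stochastic matrix whose only nonzero off-diagonal entries are $\bP'_{0,j}=1/\mu_0$ and $\bP'_{j,0}=1/\mu_j$. For $0<s<1$, the matrix $(1-s)\bP+s\bP'$ is $(\kappa,\mu)$-balanced, and the distance between $0$ and $r_0$ is exactly $r$. For small $s$, continuity shows that the entry $(\bQ^t)_{0,r_0}$ drops by at most a half.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Since $\bW\le k\bI+\At$,
\[
(\bW^t)_{\sigma,\tau}\le\sum_{j=0}^m\binom tjk^j(\At^{t-j})_{\sigma,\tau}.
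\]
The entry $(\At^{t-j})_{\sigma,\tau}$ is at most $M^{t-j}$ times the number of walks of length exactly $t-j$, and these numbers sum to $\omega_t(\sigma,\tau)$. This proves the first bound. If $j\le m\le r$, then $\binom tj\le\binom tm$ and $k^jM^{m-j}\le\max\{k,M\}^m$, which proves (\ref{eq:walk}).

For equality, use the states $0,\dots,r$ and $\lceil b/M\rceil$ extra states. Put $\bP_{j,j+1}=M/b$ for $j<r$, and spread the remaining mass of every row uniformly over the extra states. Realize $\bP$ as in Step 1 above. The largest entry of $\At$ is $M$, we have $\omega_t(0,r)=1$, and the linear model has $J_t(0,r)=\Lambda_t\binom tmk^mM^r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
By the theorem, $S(t,r)\asymp(\alpha\beta(k+b))^t\Pr[Z_t\ge r]$.

(a) The event $Z_t\ge r$ requires at least $r$ upward steps. It occurs when there are $r$ upward steps and $m$ zero steps. Thus
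\[
\binom tm(1-\eta)^m(\eta p)^r\le\Pr[Z_t\ge r]\le\binom tm(\eta p)^r,
\]
and $(k+b)\eta=b$ gives the claim.

(b) The two displayed bounds follow from Hoeffding's inequality and from $\Pr[Z_t\ge r_0]\gtrsim1$. By the first, $S(t,r)\ge\varepsilon$ forces $r\le v_*t+K\sqrt t$ for some $K=K(\eta,\varepsilon)>0$. Hence $t\ge\min\{r/(2v_*),r^2/(4K^2)\}$, and $t\ge(1-o(1))r/v_*$ for fixed $v_*>0$. By the second, $t=\lceil\min\{r/v_*,r^2\}\rceil$ suffices.
\end{proof}

\subsection{Proofs for Section~\ref{sec:drift}}\label{app:drift}

\begin{proof}[Proof of Proposition~\ref{prop:stars}]
Let $\cS=\mathbb Z_{2t+1}\times\{1,\dots,k\}$. The relation $R_i$ joins $(j+1,i)$ to $(j,i')$ by an undirected edge, for all $j$ and all $i'\ne i$. In $R_i$, the entity $(j,i)$ has $k-1$ neighbors, all in level $j-1$. In each other relation it has one neighbor, in level $j+1$. So for $i\ne i'$,
\[
\At_{(j,i),(j+1,i')}=1,\qquad\At_{(j+1,i'),(j,i)}=1/(k-1),
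\]
and all other entries vanish. This matrix is $(k-1,\mathbf 1)$-balanced.

Under the stochastic matrix $\bW/(2k)$, the level changes by $+1,0,-1$ with probabilities $\frac{k-1}{2k},\frac12,\frac1{2k}$. It therefore has the law of $Z_t$ modulo $2t+1$. Start at $\sigma=(0,1)$. One of the $k$ entities $\tau$ in level $r$ receives probability at least $\Pr[Z_t=r]/k$, and Lemma~\ref{lem:sens} gives the first claim.

The second claim is immediate if $r=t$. Otherwise its hypotheses give $r_0\le r<t$, and Lemma~\ref{lem:tail} gives $\theta\ge\delta$ and $\Pr[Z_t=r]\gtrsim\vartheta U\gtrsim\delta\Pr[Z_t\ge r]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Take levels $V_j$, $j\in\mathbb Z_{6t}$, with $1,2,3$ vertices for $j\equiv0,1,2\pmod3$. Let $E_j$ consist of all edges between $V_j$ and $V_{j+1}$. The degrees are $5,4,3$. The graph is bipartite, so its clique complex consists of its vertices and edges.

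On the complex, $\mathbf D=3\bI$. In the row of $\At$ for a vertex of degree $d$, each incident edge has weight $2/d$ and each neighbor has weight $1/d$. In the row for an edge with $n$ adjacent edges, each of these has weight $1/n$, and an endpoint of degree $d$ has weight $\frac12+\frac{d-1}n$. All rows sum to $3$. So $\bW/6$ is stochastic, and the linear model with $\alpha^{(\ell)}\beta^{(\ell)}=1/6$ is nonexpansive.

Let $(Y_s)$ be the chain with matrix $\bW/6$ started at the vertex $\sigma\in V_0$. Then $J_t(\sigma,\tau)=\Pr[Y_t=\tau]$. Place $V_j$ at position $j$ and $E_j$ at position $j+\frac12$. A step changes the position by at most $1$, so up to time $t$ we may index the levels by $\mathbb Z$.

Define a height $h$, constant on each $V_j$ and each $E_j$, with $h(\sigma)=0$. Its increments along $V_0,E_0,V_1,E_1,V_2,E_2,V_3$, repeated periodically, are
\[
(x_1,\dots,x_6)=(2343,\ 2787,\ 829,\ 1081,\ 2230,\ 1454).
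\]
The drifts $\sum_y\At_{x,y}(h(y)-h(x))$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llr}
\toprule
Class of $x$ & Expression & Value\\
\midrule
$V_0$ & $\frac25(3x_1+x_2)-\frac35(3x_6+x_5)$ & $-144/5$\\
$V_1$ & $\frac34(3x_3+x_4)-\frac14(3x_2+x_1)$ & $0$\\
$V_2$ & $\frac13(3x_5+x_6)-\frac23(3x_4+x_3)$ & $0$\\
$E_0$ & $\frac{13}{14}x_2+\frac37(x_2+x_3)-\frac{15}{14}x_1-\frac37(x_1+x_6)$ & $0$\\
$E_1$ & $\frac9{10}x_4+\frac15(x_4+x_5)-\frac{11}{10}x_3-\frac15(x_3+x_2)$ & $0$\\
$E_2$ & $\frac76x_6+\frac13(x_6+x_1)-\frac56x_5-\frac13(x_5+x_4)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
From any state, the chain is in some $V_{3j}$ two steps later with probability bounded below by a positive absolute constant. Hence $\mathbb E\,h(Y_{t-1})\le-c_2t$ for an absolute $c_2>0$ and all large $t$. Since $|h(Y_{t-1})|=O(t)$, there is $c_3>0$ such that $Y_{t-1}$ has position at most $-c_3t$ with probability at least $c_3$. The next step ends at a vertex with probability at least $1/3$, and at most $3(2t+1)$ vertices are reachable. So, for a suitable $c_0>0$, some vertex $\tau$ at position at most $-c_0t$ has $\Pr[Y_t=\tau]\ge c_0/t$. This proves (a) and (c).

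On the graph itself, $k=b=1$, the rows of $\bW$ sum to $2$, and $\At$ is $(1,\deg)$-balanced with $\chi\le\sqrt{5/3}$. If $s$ is less than the distance, then $J_s(\sigma,\tau)=0$. Otherwise, Theorem~\ref{thm:main}(i) with $v_*=0$ and Hoeffding's inequality give (b).
\end{proof}

\end{document}
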